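# The Rank of the Kernel Governs the Gaussian Approximation of Deep Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How wide must a random neural network be before it cannot be told apart from its Gaussian process limit? Finite-sample bounds answer this with constants that deteriorate as inputs are added, and functional bounds with slow rates or large dimensional constants. We determine the answer for polynomial activations at any fixed depth. On every input set, finite or infinite and in any dimension, the total variation distance at width $m$ is of order $\min\{1,N/m\}$, where $N$ is the rank of the limiting kernel on that set. No condition is imposed on the eigenvalues. Under observation noise, the upper bound holds on bounded inputs with the effective rank in place of the rank. The lower bound extends to general activations, with an absolute constant. As consequences we obtain the sharp functional Wasserstein rate $m^{-1}$ in the supremum norm, and a comparison of Bayesian posteriors that is uniform in the sample size.

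**Keywords:** neural network Gaussian process, total variation, effective rank, functional convergence rates

## 1 Introduction

A randomly initialised network becomes Gaussian as its width $m$ grows. This was observed for one hidden layer by Neal (1996), and extended to deep networks by Lee et al. (2018) and Matthews et al. (2018). The limit, the neural network Gaussian process (NNGP), is often used in place of the network because inference with it is exact. To justify the substitution one needs to know how the required width depends on the inputs. Table 1 summarises the closest results.

| | Result | Depth | Inputs | Metric | Activation | Bound |
|---|---|---|---|---|---|---|
| finite sample | Basteri and Trevisan (2024) | any | finite | $\mathcal W_2$ | Lipschitz | $C_{\mathcal X}m^{-1/2}$ |
| | Trevisan (2023) | any | finite* | $\mathcal W_p$ | Lipschitz | $C_{\mathcal X}m^{-1}$ |
| | Celli and Peccati (2025) | any | finite* | TV | $\mathcal C^1$ or piecewise linear | $C_{\mathcal X}m^{-1}$ |
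| functional | Li and Woodruff (2021) | any | $\mathbb R^d$ | TV | linear, no bias | $C\sqrt{d/m}$ |
| | Klukowski (2022) | 1 | sphere | $\mathcal W_2(L^2)$ | polynomial | $C_{\mathcal X}m^{-1/2}$ |
| | Favaro et al. (2025) | any | ball | $\mathcal W_2(\mathcal C^k)$ | smooth | $C_{\mathcal X}m^{-1/8}$ |
| | Wiederhold et al. (2026) | 1 | compact | $\mathcal W_2(\mathcal C^0)$ | polynomial | $C_{\mathcal X}m^{-1/2}$ |
| both | This paper (Cor. 1) | any | any | TV | polynomial | $\asymp\min\{1,N/m\}$ |

*Table 1. The constant $C_{\mathcal X}$ depends on the input set, and $N$ is the rank of the kernel. The star marks a non-degeneracy assumption on the kernel.*

**Finite-Sample Convergence.** At $n$ fixed inputs the optimal rate is $m^{-1}$ (Trevisan, 2023; Celli and Peccati, 2025), and finer approximations are available (Nica and Ortmann, 2026). The bound of Celli and Peccati depends on $n$ and on the smallest eigenvalue of the kernel matrix. Their Remark 11 gives a variant for singular kernels, in terms of the smallest positive eigenvalue. The method controls the error by the squared Frobenius norm of a covariance fluctuation. After normalising the kernel to the identity, this is at least of order $N^2/m$ even for one hidden layer, so tracking its constants would not give the right answer.

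**Functional Convergence.** Rates on function spaces go back to Eldan et al. (2021). Our starting point is the work of Wiederhold, Ayday and Ghoshdastidar (2026), who observed that a kernel of bounded rank allows a finite-sample bound to be lifted to a functional one. For one hidden layer and a polynomial of degree $r$ they obtain the rate $m^{-1/2}$ in the supremum norm. Their constant contains a factor $(r+1)^d$ and an eigenvalue lower bound. They leave open whether the rate is sharp, and whether the result extends to deeper networks.

**Growing Dimension.** Work on Bayesian networks identifies $n/m$ as the parameter controlling finite-width effects at fixed depth. It does so either through a statistical mechanics ansatz (Pacelli et al., 2023) or for weakly nonlinear activations (Hanin and Zlokapa, 2024; Hanin and Jiang, 2026). Gaussian approximation of sums of tensor powers, a model close to one hidden layer with a monomial activation, is studied by Mikulincer (2020) and, with sharp total variation thresholds, by De and Kunisky (2026).

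> To our knowledge, no previous result determines the distance between a deep nonlinear network and its NNGP uniformly over all input sets.

**Contribution.** For polynomial activations we prove that

$$d_{\mathrm{TV}}(f,G)\asymp\min\{1,N/m\}$$

on every input set, with constants that depend only on the activation, the depth and the initialisation variances. With $L$ hidden layers, $N$ equals $n$ for generic inputs until it saturates at $\binom{d+r^L}{d}$. The finite-sample and functional regimes are therefore the two ends of one formula. Theorem 1 also allows observation noise, which can lower the required width far below both numbers. Theorem 2 shows that the rank is an obstruction for general activations.

Section 2 introduces the model and two dimension-free inequalities for Gaussian mixtures. Section 3 states the results and assembles the proof. Section 4 discusses their limits, and the appendices contain the remaining proofs.

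## 2 Preliminaries and notes on Gaussian mixtures

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and tensors. The operator norm is $\|\cdot\|_{\rm op}$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The positive semi-definite order is $\preceq$, and $A^\dagger$ is the pseudo-inverse. Entrywise products and powers are $A\circ B$ and $A^{\circ k}$, with $A^{\circ0}=\mathbf 1\mathbf 1^\top$. A prime on a random object denotes an independent copy.

**Gaussian mixtures.** For a random matrix $\Sigma\succeq0$, we write $\mathbb E\,\mathcal N(0,\Sigma)$ for the law of a vector that is $\mathcal N(0,\Sigma)$ given $\Sigma$.

### 2.1 Random neural networks and their Gaussian process limit

**Definition 1 (random deep network).** Let $\phi$ be measurable and of polynomial growth, and let $\sigma_w,\sigma_b>0$. The network with $L$ hidden layers of width $m$ is $f=g^{(L+1)}:\mathbb R^d\to\mathbb R$, where

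$$g^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad g^{(\ell+1)}(x)=W^{(\ell+1)}\phi\big(g^{(\ell)}(x)\big)+b^{(\ell+1)}.$$

All parameters are independent centred Gaussians. The biases have variance $\sigma_b^2$, the entries of $W^{(1)}$ have variance $\sigma_w^2/d$, and the other weights have variance $\sigma_w^2/m$.

**Definition 2 (NNGP).** For a kernel $A$, let

$$\Phi(A)_{xy}=\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(Z_x)\phi(Z_y)],\qquad Z\sim\mathcal N(0,A).$$

The NNGP $G$ is the centred Gaussian process with kernel $K=\Phi^L(\kappa)$, where $\kappa_{xy}=\sigma_b^2+\sigma_w^2\langle x,y\rangle/d$ and $\Phi^L$ is the $L$-fold iterate.

Fix a finite family $\mathcal X$ of inputs, with repetitions allowed. We write $h[\mathcal X]$ for the vector of values of $h$, and identify kernels with their matrices on $\mathcal X$. Given the earlier layers, the coordinates of $g^{(\ell)}[\mathcal X]$ are independent with law $\mathcal N(0,\widehat K_\ell)$, where $\widehat K_1=\kappa$ and

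$$\widehat K_{\ell+1}=\sigma_b^2\mathbf 1\mathbf 1^\top+\frac1m\sum_{j=1}^mX_jX_j^\top,\qquad X_j=\sigma_w\phi\big(g_j^{(\ell)}[\mathcal X]\big).\tag{1}$$

We suppress the layer index of $X_j$. In particular $f[\mathcal X]\sim\mathbb E\,\mathcal N(0,\widehat K_{L+1})$.

### 2.2 Distances and effective rank

We use the total variation distance $d_{\rm TV}$, the relative entropy $\mathrm{KL}$, and the Hellinger distance defined by $d_{\rm H}^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The quadratic Wasserstein distance on a normed space $E$ is $\mathcal W_2^E$.

**Definition 3 (effective rank).** For $B\succeq0$ and a noise variance $\rho\ge0$, put $N_\rho(B)=\operatorname{tr}\big(B(B+\rho I)^\dagger\big)$. If $\lambda_j$ are the positive eigenvalues of $K$, we set

$$N_\rho=N_\rho(K)=\sum_j\frac{\lambda_j}{\lambda_j+\rho},\qquad J_\rho=\#\{j:\lambda_j>\rho\}.$$

The number $N_\rho$ is the effective dimension of kernel regression (Caponnetto and De Vito, 2007). We have $N_0=J_0=\operatorname{rank}K$, and $J_\rho\le2N_\rho$ in general.

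### 2.3 Dimension-free bounds for mixtures

**Proposition 1 (upper bound).** Let $\delta$ be a symmetric random matrix whose entries are polynomials of degree at most $a$ in a Gaussian vector. Suppose that $I+\delta\succ0$, $\mathbb E\|\delta\|^2\le a$ and $\mathbb E\|(I+\delta)^{-1}\|_{\rm op}\le a$. Then

$$\mathrm{KL}\big(\mathbb E\,\mathcal N(0,I+\delta)\,\big\|\,\mathcal N(0,I)\big)\le C_a\big(\|\mathbb E\delta\|^2+\|\mathbb E[\delta\otimes\delta]\|^2\big),$$

where $C_a$ depends only on $a$.

That a centred fluctuation contributes only at second order is the idea behind the bounds of Trevisan (2023) and Celli and Peccati (2025). The gain here is that the expectation stays *inside* the norm in the second-order term as well. In our application this saves a factor $N$ in total variation. The proof is a truncated form of the second-moment method (Ingster and Suslina, 2003).

**Proposition 2 (lower bound).** There is an absolute $c>0$ such that, for every random $J\times J$ matrix $S\succeq0$,

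$$d_{\rm TV}\big(\mathbb E\,\mathcal N(0,S),\mathcal N(0,I)\big)\ge c\,\mathbb E\min\{1,\|S-I\|^2/J\}.$$

Both propositions are proved in Appendix B.

## 3 From One Neuron to the Whole Network

Unless stated otherwise, $c$ and $C$ now denote positive constants depending only on $\phi,L,\sigma_w,\sigma_b$. They do not depend on $d$, $m$, $\rho$ or $\mathcal X$. Let $\eta\sim\mathcal N(0,\rho I)$ be independent noise.

**Theorem 1 (main result).** Let $\phi$ be a polynomial of degree $r\ge1$, let $\mathcal X$ be a nonempty finite family in $\mathbb R^d$, and let $\rho\in[0,1]$. If $\rho>0$, assume that $\|x\|^2\le d$ for all $x\in\mathcal X$. Then, for every width $m$,

$$c\min\Big\{1,\frac{1+J_\rho}m\Big\}\le d_{\rm TV}\big(f[\mathcal X]+\eta,\;G[\mathcal X]+\eta\big)\le C\min\Big\{1,\frac{N_\rho}m\Big\}.$$

The two sides match when $\rho=0$. They also match whenever $\sum_{\lambda_j\le\rho}\lambda_j=O(\rho(1+J_\rho))$, which covers geometric spectra and power laws with exponent greater than one.

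**Theorem 2 (lower bound for general activations).** Let $\phi$ be any activation as in Definition 1, let $\mathcal X$ be any finite family, and let $\rho\ge0$. There are absolute constants $c,C>0$ such that, if $J_\rho\ge300$,

$$d_{\rm TV}\big(f[\mathcal X]+\eta,\;G[\mathcal X]+\eta\big)\ge c\min\{1,J_\rho/m\}.$$

For $\rho=0$ the distance is also at least $1-C(m/J_0)^{1/4}$.

In the following corollaries $\phi$ is a polynomial of degree $r\geq1$. For an arbitrary nonempty set $\mathcal X\subseteq\mathbb R^d$, let $N$ be the dimension of the space of restrictions to $\mathcal X$ of polynomials of degree at most $r^L$. Both $f$ and $G$ are random elements of this space.

**Corollary 1 (rank law).** The number $N$ is the rank of $K$ on $\mathcal X$, and

$$c\min\{1,N/m\}\le d_{\rm TV}(f|_{\mathcal X},G|_{\mathcal X})\le C\min\{1,N/m\}.$$

Along any sequence of dimensions, input sets and widths, the distance tends to $0$ if and only if $N/m\to0$, and it tends to $1$ if $N/m\to\infty$. If $\mathcal X$ has an interior point, then $N=\binom{d+r^L}{d}$.

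**Corollary 2 (sharp functional Wasserstein rate).** Let $\mathcal X$ be compact and put $s=\max_{x\in\mathcal X}\sqrt{K_{xx}}$. Then

$$\frac{c\,s}m\le\mathcal W_2^{\mathcal C^0(\mathcal X)}(f,G)\le\frac{C\,s\,N^{3/2}}m.$$

On a fixed hyperrectangle, the rate is $\Theta(m^{-1})$ in every $\mathcal C^k$ norm.

This settles the questions of Wiederhold et al. on sharpness and depth, for positive bias variance. The factor $N^{3/2}$ is at most polynomial in $d$.

**Corollary 3 (Bayesian inference).** Use the laws of $f$ and $G$ as priors, and draw the data under either one.

1. Suppose the data depend on the function only through its values on $\mathcal X$. Then the expected total variation distance between the two posteriors on $\mathcal X$ is at most $CN/m$. This holds for any likelihood and any number of observations, even if the inputs are chosen adaptively.
2. In the setting of Theorem 1, split $\mathcal X$ into training and test inputs. The expected total variation distance between the two joint predictive laws of the noisy test labels is at most $CN_\rho/m$.

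For example, take $n$ i.i.d. inputs from the ball $\|x\|^2\le d$ and $\rho>0$. Suppose the kernel operator has eigenvalues $O(j^{-\beta})$ with $\beta>1$. Concavity of $B\mapsto N_\rho(B)$ gives $\mathbb EN_\rho=O((n/\rho)^{1/\beta})$, so at fixed noise a width sublinear in $n$ suffices, whatever the dimension.

### 3.1 Proof Sketch

$$d_{\rm TV}\ \overset{\text{Lemma 3}}{\lesssim}\ \frac{N_\rho}m+\sum_{t=1}^{Lm}d_{\rm H}(\mu_t,\mu_{t-1})\ \overset{\text{Lemma 2, Prop. 1}}{\lesssim}\ \frac{N_\rho}m+Lm\cdot\frac{N_\rho}{m^2}$$

*Figure 1. Roadmap of the upper bound. The laws $\mu_t$ lead from the NNGP towards the network, one neuron at a time.*

The lemmas below are stated under the hypotheses of Theorem 1 and proved in Appendix C.

**Inserting neurons.** We use a Lindeberg replacement. Giovagnini et al. (2026) apply this principle to the weights of a deep network. We apply it to the neurons, and keep all later layers infinitely wide. For layer $\ell$, let $Q=\mathbb E[X_jX_j^\top\mid\widehat K_\ell]$ and

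$$A_{\ell,i}=\sigma_b^2\mathbf 1\mathbf 1^\top+\frac1m\sum_{j\le i}X_jX_j^\top+\frac{m-i}m\,Q,\qquad0\le i\le m.$$

Then $A_{\ell,0}=\Phi(\widehat K_\ell)$ and $A_{\ell,m}=\widehat K_{\ell+1}$. Hence the matrices

$$\Sigma_{(\ell-1)m+i}=\Phi^{L-\ell}(A_{\ell,i})+\rho I$$

are consistently defined, with $\Sigma_0=K+\rho I$ and $\Sigma_{Lm}=\widehat K_{L+1}+\rho I$. Step $t=(\ell-1)m+i$, with $1\le i\le m$, inserts neuron $i$ of layer $\ell$. Let $\mathcal F_t$ be generated by the parameters of the first $t$ neurons.

**Comparing kernels.** For $A\succeq0$ write $\Delta=\operatorname{diag}(A_{xx})$. A *polynomial of weight $D$* in $A$ is a linear combination of the matrices $\Delta^iA^{\circ k}\Delta^j$ with $k+2i\le D$ and $k+2j\le D$. We use the reference polynomial

$$\Omega_D(A)=\sum_{k+2i\le D}\Delta^iA^{\circ k}\Delta^i.$$

**Lemma 1 (comparison).**

1. Let $0\le j\le L$ and $D=r^j$. Then $\Phi^j$ is a polynomial of weight $D$. If $A\succeq\sigma_b^2\mathbf 1\mathbf 1^\top$, then $c\,\Omega_D(A)\preceq\Phi^j(A)\preceq C\,\Omega_D(A)$.
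2. Let $D=r^{L-\ell}$, and let $A$ be one of the $A_{\ell,i}$ or the matrix $\bar A_\ell=A_{\ell,0}+A_{\ell,m}$. Then $\mathbb E\,\Omega_D(A)\preceq CK$. If $D\ge2$, the features of layer $\ell$ also satisfy $\mathbb E[X_j^{\circ2}(X_j^{\circ2})^\top]\preceq CK$.

**The effect of one neuron.** At step $t=(\ell-1)m+i$, write $A=A_{\ell,i-1}$, $D=r^{L-\ell}$ and $\widehat N_t=N_\rho((A+Q)^{\circ D})$. Given a constant $C_0$, call the step *good* if:

- **(G1)** $Q\preceq C_0(A+\rho I)$;
- **(G2)** $\widehat N_t\le m$;
- **(G3)** $\max_xA_{xx}\le C_0$, a condition imposed only when $\rho>0$ and $D\ge2$.

This event belongs to $\mathcal F_{t-1}$. The next lemma is the core of the proof. It shows that the later layers act on the new neuron through bounded maps, after a reweighting whose cost is only the effective rank.

**Lemma 2 (factorisation).** Let $m\ge2C_0$, condition on $\mathcal F_{t-1}$, and suppose that step $t$ is good. Then $\Sigma_t$ and $\Sigma_{t-1}$ have the same range. On that range, $\delta=\Sigma_{t-1}^{-1/2}\Sigma_t\Sigma_{t-1}^{-1/2}-I$ has the form

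$$\delta=\sum_{h=1}^D\mathcal T_h(S^{\otimes h}),\qquad S=\frac{YY^\top-\mathbb E\,YY^\top}m.$$

Here $Y$ is a deterministic linear image of $X_i$, and the $\mathcal T_h$ are deterministic linear maps. With constants that also depend on $C_0$,

$$\|\mathcal T_h\|_{\rm op}\le C,\qquad\mathbb E\|Y\|^2+\|\mathbb E\,YY^\top\|^2\le C\widehat N_t,\qquad\|(I+\delta)^{-1}\|_{\rm op}\le C(1+\|S\|)^{2D}.$$

**Lemma 3 (good steps are typical).** We have $\mathbb E\widehat N_t^2\le CN_\rho^2$ for every $t$. For a suitable $C_0=C_0(\phi,L,\sigma_w,\sigma_b)$ and $m\ge CN_\rho$, the probability that some step is not good is at most $CN_\rho/m$. If $\rho=0$, then $\widehat N_t\le N_0$ almost surely, and this probability is at most $Le^{-cm}$.

**Completing the proof of the upper bound in Theorem 1.** Since $K\succeq\sigma_b^2\mathbf 1\mathbf 1^\top$ and $\rho\le1$, we have $N_\rho\ge c$. We may assume that $m/N_\rho$ exceeds a large constant, because otherwise the bound is trivial.

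Condition on $\mathcal F_{t-1}$ at a good step. The variable $m^2\langle S,S'\rangle$ is obtained from $\langle Y,Y'\rangle^2$ by centring in each argument, which does not increase the $L^2$ norm. Since $Y$ is a polynomial in Gaussian variables, the moment inequality (A1) of Appendix A gives

$$\|\langle S,S'\rangle\|_2\le\frac C{m^2}\,\mathbb E\langle Y,Y'\rangle^2=\frac C{m^2}\|\mathbb E\,YY^\top\|^2\le\frac{C\widehat N_t}{m^2}.$$

By (A1) and (G2), for $2\le h\le2D$,

$$\|\mathbb ES^{\otimes h}\|^2=\mathbb E\langle S,S'\rangle^h\le C\widehat N_t^2/m^4.$$

As $\mathbb ES=0$, Lemma 2 yields $\|\mathbb E\delta\|+\|\mathbb E[\delta\otimes\delta]\|\le C\widehat N_t/m^2$. Also $\|S\|\le(\|Y\|^2+\mathbb E\|Y\|^2)/m$ has bounded moments of each fixed order, by (G2). Proposition 1 therefore applies, and

$$\mathrm{KL}\big(\mathbb E[\mathcal N(0,\Sigma_t)\mid\mathcal F_{t-1}]\,\big\|\,\mathcal N(0,\Sigma_{t-1})\big)\le C\widehat N_t^2/m^4.\tag{2}$$

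Let $\tau$ be the number of steps before the first one that is not good, with $\tau=Lm$ if all are good. Put $\mu_t=\mathbb E\,\mathcal N(0,\Sigma_{t\wedge\tau})$. Since $\{\tau\ge t\}\in\mathcal F_{t-1}$, joint convexity of $d_{\rm H}^2$, together with (2) and Lemma 3, gives $d_{\rm H}(\mu_t,\mu_{t-1})\le CN_\rho/m^2$. Finally,

$$d_{\rm TV}\big(\mathbb E\,\mathcal N(0,\Sigma_{Lm}),\mu_0\big)\le\mathbb P(\tau<Lm)+\sum_{t=1}^{Lm}d_{\rm H}(\mu_t,\mu_{t-1})\le\frac{CN_\rho}m.\qquad\square$$

## 4 Discussion

For polynomial networks, the rank is the only feature of the input set that affects the order of the total variation distance. The size of the set, its geometry and the conditioning of its kernel matrix play no further role.

**Beyond Polynomial Activations.** By Theorem 2, the distance on any input set where $K$ has infinite rank equals one at every width. The upper bound of the rank law also fails on finite sets, so the restriction to polynomials is not an artefact of the proof.

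**Proposition 3.** Let $L=d=1$, and let $\phi$ be smooth and non-polynomial, with all derivatives of polynomial growth. For all $n\ge2$ and $m\ge1$ there is a set $\mathcal X\subset[0,1]$ of $n$ points with $d_{\rm TV}(f[\mathcal X],G[\mathcal X])\ge1-C(m2^{-n})^{1/4}$, where $C$ is absolute.

Within this class of shallow networks, the worst-case width for $n$ noiseless inputs is thus at most linear in $n$ for polynomials, and at least exponential for every other smooth activation.

**Sharpness.** With noise, our bounds differ when many eigenvalues lie far below $\rho$, and we do not determine the order in that case. The rate in Corollary 2 is sharp in $m$, but we do not claim that the factor $N^{3/2}$ is optimal.

**Depth and biases.** We have not tracked the dependence of the constants of Theorem 1 on $L$. The proof uses $\sigma_b>0$ to compare entrywise powers of a kernel.

**Other architectures.** The proof of Theorem 2 uses only a Gaussian readout and conditionally i.i.d. neurons in the last hidden layer. The upper bound uses fresh weights in every layer. Its extension to tensor programs with shared weights remains open.

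## AI Disclosure

This paper, including its proofs, was written by Claude (Anthropic).

## Appendix A. Auxiliary results

**(A1) Gaussian polynomials** (Janson, 1997, Chapters 5–6). If $P$ is a real polynomial of degree at most $a$ in a Gaussian vector of any dimension, then

$$\|P\|_p\le C_ap^{a/2}\|P\|_1\quad(p\ge2),\qquad\mathbb P\big(|P|\ge\tfrac12\|P\|_2\big)\ge c_a.$$

**(A2) Distances.** We have $d_{\rm TV}\le d_{\rm H}\le\sqrt{\rm KL}$. The quantities $d_{\rm H}^2$, $\rm KL$ and $\mathcal W_2^2$ are jointly convex. In the Euclidean norm, $\mathcal W_2(\mu,\mathcal N(0,I))^2\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))$ (Talagrand, 1996).

**(A3) Matrix order.** By Schur's theorem, the entrywise product of positive semi-definite matrices is monotone in each factor. In particular, $A\succeq\sigma_b^2\mathbf 1\mathbf 1^\top$ implies $A^{\circ k}\preceq\sigma_b^{-2}A^{\circ(k+1)}$. For $B\succeq0$ and diagonal matrices $U_i$, the Cauchy–Schwarz inequality gives

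$$\pm(U_1BU_2+U_2BU_1)\preceq U_1BU_1+U_2BU_2,\qquad\Big(\sum_{i\le k}U_i\Big)B\Big(\sum_{i\le k}U_i\Big)\preceq k\sum_{i\le k}U_iBU_i.$$

Hence a symmetric polynomial of weight $D$ with bounded coefficients is at most $C\,\Omega_D$.

**(A4) Effective rank.** The function $N_\rho(\cdot)$ is monotone, and $N_\rho(tB)\le tN_\rho(B)$ for $t\ge1$. If $B+\rho I\preceq tB_1$, then $\operatorname{tr}(B_1^\dagger B)\le tN_\rho(B)$. Put $\Theta=(K+\rho I)^\dagger$. If the range of $B$ lies in that of $K+\rho I$, then

$$N_\rho(B)\le N_\rho(K+B)\le N_\rho+\operatorname{tr}(\Theta B).$$

## Appendix B. Proofs of Section 2

### Proof of Proposition 1

Constants in this proof depend only on $a$. Put $\varepsilon=\|\mathbb E\delta\|+\|\mathbb E[\delta\otimes\delta]\|$ and $\gamma=\mathcal N(0,I)$. Let $u_\delta$ be the density of $\mathcal N(0,I+\delta)$ with respect to $\gamma$.

*Step 1 (truncation).* Let $g\sim\gamma$ be independent of $\delta$, and set

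$$Z=\log u_\delta\big((I+\delta)^{1/2}g\big)=\tfrac12\big(g^\top\delta g-\operatorname{tr}\delta\big)+\tfrac12\big(\operatorname{tr}\delta-\log\det(I+\delta)\big).$$

The first bracket is a polynomial with second moment $2\mathbb E\|\delta\|^2$. For the second, use

$$0\le t-\log(1+t)\le Ct^2\Big(1+\log^+\frac1{1+t}\Big),\qquad t>-1.$$

The variable $\log^+\|(I+\delta)^{-1}\|_{\rm op}$ has an exponential tail, so (A1) gives $\|Z\|_p\le Cp^C$ for $p\ge2$.

By convexity the entropy is at most $\mathbb EZ\le C$, and $\varepsilon=0$ forces $\delta=0$. We may therefore assume $0<\varepsilon\le1/2$. Markov's inequality with $p=4\log(1/\varepsilon)$ gives a level $\theta\le C\log^C(1/\varepsilon)$ with $\pi:=\mathbb P(Z>\theta)\le\varepsilon^4$. Split the density of the mixture as $h_0+h_1$, where

$$h_0=\mathbb E\big[u_\delta\mathbf 1\{u_\delta\le e^\theta\}\big],\qquad\int h_1\,d\gamma=\pi.$$

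*Step 2 (alternating traces).* We have $\mathbb E\langle\delta,\delta'\rangle^2=\|\mathbb E[\delta\otimes\delta]\|^2\le\varepsilon^2$. By (A1),

$$\|\mathbb E\delta^{\otimes k}\|^2=\mathbb E\langle\delta,\delta'\rangle^k\le C\varepsilon^k,\qquad2\le k\le6.\tag{3}$$

Consider a product of traces in which matrices depending on $\delta$ alternate with matrices depending on $\delta'$. Up to a permutation of indices, it is the inner product of the tensor product of the former with that of the latter. By independence, its expectation is bounded in absolute value by the product of the norms of the two expected tensors. This gives

$$\mathbb E\big(\operatorname{tr}(\delta\delta')^k\big)^2\le\|\mathbb E\delta^{\otimes2k}\|^2\le C\varepsilon^{2k},\qquad k\le3.$$

Since $\|(\delta\delta')^2\|^2=\operatorname{tr}(\delta^2\,\delta'\,\delta\,\delta'^2\,\delta\,\delta')$, it also gives

$$\mathbb E\|(\delta\delta')^2\|^2\le\|\mathbb E[\delta^2\otimes\delta\otimes\delta]\|^2=\mathbb E\big[\langle\delta^2,\delta'^2\rangle\langle\delta,\delta'\rangle^2\big]\le C\varepsilon^2.$$

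Define

$$\zeta=\|(\delta\delta')^2\|^{1/2}+\sum_{k=1}^3|\operatorname{tr}(\delta\delta')^k|^{1/k}.$$

By (A1), $\|\zeta\|_p\le Cp^C\sqrt\varepsilon$. Hence

$$\mathbb E\zeta^4\le C\varepsilon^2,\qquad\mathbb P(\zeta>\tfrac12)\le C\exp(-c\varepsilon^{-c}).\tag{4}$$

Schur's inequality shows that the eigenvalues $z_j$ of $\delta\delta'$ satisfy $\sum_j|z_j|^4\le\zeta^4$. So $\delta\delta'$ has spectral radius at most $\zeta$, and $|\operatorname{tr}(\delta\delta')^k|\le\zeta^k$ for every $k\ge1$.

*Step 3 (second moment).* Suppose $\zeta\le1/2$. For $t\in[0,1]$, the symmetric matrix

$$(I+t\delta)^{-1}+(I+t\delta')^{-1}-I=(I+t\delta)^{-1}(I-t^2\delta\delta')(I+t\delta')^{-1}$$

is invertible. It equals $I$ at $t=0$, so it is positive definite at $t=1$. A Gaussian integral now gives

$$\int u_\delta u_{\delta'}\,d\gamma=\det(I-\delta\delta')^{-1/2}=\sum_{k\ge0}q_k,$$

where $q_k$ is the coefficient of $z^k$ in $\exp\big(\sum_{j\ge1}z^j\operatorname{tr}(\delta\delta')^j/(2j)\big)$. Comparison with $(1-z\zeta)^{-1/2}$ shows that $|q_k|\le\zeta^k$, whatever the value of $\zeta$.

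When $\zeta>1/2$, the integral of the product of the two truncated densities is at most $e^\theta$. Therefore

$$\int h_0^2\,d\gamma\le1+\mathbb E(q_1+q_2+q_3)+2\,\mathbb E\zeta^4+\mathbb E\big[(e^\theta+\zeta+\zeta^2+\zeta^3)\mathbf 1\{\zeta>\tfrac12\}\big].$$

Each $q_k$ is a fixed combination of products of alternating traces, so $|\mathbb Eq_k|\le C\|\mathbb E\delta^{\otimes k}\|^2\le C\varepsilon^2$ for $k\le3$. By (4) and the bound on $\theta$, the last two terms are also $O(\varepsilon^2)$. Thus $\int h_0^2\,d\gamma\le1+C\varepsilon^2$.

*Step 4 (entropy).* Apply convexity of $\rm KL$ to the two components with densities $h_0/(1-\pi)$ and $h_1/\pi$. Jensen's inequality for each component then gives

$$\mathrm{KL}\le\log\frac{\int h_0^2\,d\gamma}{(1-\pi)^2}+\mathbb E\big[Z\mathbf 1\{Z>\theta\}\big]+\pi\log\frac1\pi\le C\varepsilon^2.\qquad\square$$

### Proof of Proposition 2

Constants here are absolute. We construct one bounded test function that works for every deterministic $S$. For $B\ge10$ let $w(t)=B^2(1-e^{-t^2/B^2})$. Then

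$$\tfrac12\min\{t^2,B^2\}\le w(t)\le\min\{t^2,B^2\},\qquad w''(t)\ge2-6t^2/B^2.$$

Let $g\sim\mathcal N(0,I_J)$, $T=(\|g\|^2-J)/\sqrt J$ and $F(\theta)=\mathbb E[w(T-\theta)\|g\|^2]/J$. Under the probability measure with density $\|g\|^2/J$, the variable $\|g\|^2$ is $\chi^2_{J+2}$, so $T$ has second moment at most $10$. Hence $F(0)\le10$, while $F(\theta)\ge45$ for $|\theta|\ge20$. Fix a minimiser $\theta\in(-20,20)$ and put $V=T-\theta$. Then $\mathbb E[w'(V)\|g\|^2]=0$.

For deterministic $S$, put $U=g^\top(S-I)g/\sqrt J$ and $b=\|U\|_2$, so that $b^2\ge\|S-I\|^2/J$. Rotation invariance gives $\mathbb E[w'(V)U]=0$. By Taylor's formula and (A1),

$$\mathbb Ew(V+U)-\mathbb Ew(V)\ge\mathbb E\Big[U^2\Big(1-\frac{3(|V|+|U|)^2}{B^2}\Big)\Big]\ge b^2\Big(1-\frac{C(1+b^2)}{B^2}\Big).$$

By (A1) again, $\mathbb Ew(V+U)\ge c\min\{(b-C)_+^2,B^2\}$, whereas $\mathbb Ew(V)\le C$. So there is an absolute $b_0$ such that the difference is at least $1$ whenever $b,B\ge b_0$. Now choose $B\ge b_0$ so large that the difference is at least $b^2/2$ for $b\le b_0$.

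The function $y\mapsto w((\|y\|^2-J)/\sqrt J-\theta)$ takes values in $[0,B^2]$. We have shown that its mean under $\mathcal N(0,S)$ exceeds its mean under $\mathcal N(0,I)$ by at least $\frac12\min\{1,\|S-I\|^2/J\}$. Averaging over $S$ finishes the proof. $\square$

## Appendix C. Proofs of Section 3

### Proof of Lemma 1

*Step 1 (the form of $\Phi^j$).* With $\xi\sim\mathcal N(0,1)$, the Hermite expansion gives

$$\Phi(A)=\sigma_b^2\mathbf 1\mathbf 1^\top+\sum_{h=0}^rc_h(\Delta)A^{\circ h}c_h(\Delta),\qquad c_h(q)=\frac{\sigma_w}{\sqrt{h!}}\,\mathbb E\,\phi^{(h)}(\sqrt q\,\xi).$$

Each $c_h$ is a polynomial of degree at most $(r-h)/2$, with equality when $r-h$ is even.

Call $p(\Delta)A^{\circ k}p(\Delta)$, with $p$ a nonzero real polynomial, a *term* of exponent $k$ and weight $k+2\deg p$. An entrywise product of terms is a term, and both exponents and weights add. We claim that $\Phi^j(A)$ is a finite sum of terms of weight at most $D=r^j$, and that every nonnegative $k\in\{D,D-2,\dots\}$ is the exponent of a term of weight exactly $D$.

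This is clear for $j=0$. Assume it for $j$. Then $\Phi^j(A)_{xx}=\vartheta(A_{xx})$ for a polynomial $\vartheta$ of degree exactly $D$, and

$$\Phi^{j+1}(A)=\sigma_b^2\mathbf 1\mathbf 1^\top+\sum_{h=0}^rc_h(\vartheta(\Delta))\,\Phi^j(A)^{\circ h}\,c_h(\vartheta(\Delta)).$$

All resulting terms have weight at most $hD+(r-h)D=rD$. Let $0\le k\le rD$ have the parity of $rD$.

- If $D$ is even or $k\ge r$, take $h=r$ and write $k$ as a sum of $r$ nonnegative elements of $\{D,D-2,\dots\}$.
- If $D$ is odd and $k<r$, then $r-k$ is even. Take $h=k$ and multiply $k$ terms of exponent $1$ and weight $D$.

In each case we obtain a term of exponent $k$ and weight $rD$. This proves the claim, and (A3) gives $\Phi^j(A)\preceq C\,\Omega_D(A)$.

*Step 2 (lower comparison).* We show by induction on $i$ that $\Delta^iA^{\circ k}\Delta^i\preceq C\,\Phi^j(A)$ for all $k\le D-2i$. By (A3) it suffices to treat $k=D-2i$. Step 1 provides a term $p(\Delta)A^{\circ k}p(\Delta)\preceq\Phi^j(A)$ with $\deg p=i$. The matrix $\Delta^i$ is a fixed linear combination of $p(\Delta),I,\Delta,\dots,\Delta^{i-1}$, so (A3) and the induction hypothesis complete the step. This proves part 1.

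*Step 3 (expectations).* Each $A$ in part 2 is a nonnegative combination of $\mathbf 1\mathbf 1^\top$, the $X_jX_j^\top$ and $Q$, whose coefficients have bounded sum. Multiply out $\Omega_D(A)_{xy}$, representing each occurrence of $Q$ as an expectation over its own fresh neuron. Every product contains at most $D$ activations at $x$ and at most $D$ at $y$. After expanding $\phi$, it has at most $rD$ Gaussian factors at each of the two points.

By Wick's formula, the conditional expectation given $\widehat K_\ell$ is a polynomial of weight $rD$ in $\widehat K_\ell$, with coefficients bounded independently of $m$. By (A3),

$$\mathbb E[\Omega_D(A)\mid\widehat K_\ell]\preceq C\,\Omega_{rD}(\widehat K_\ell).$$

The same bound holds for $X_j^{\circ2}(X_j^{\circ2})^\top$ when $D\ge2$. Iterating with $\widehat K_\ell=A_{\ell-1,m}$, we reach $C\,\Omega_{r^L}(\kappa)$, which is at most $CK$ by part 1. $\square$

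### Proof of Lemma 2

Write $\Psi=\Phi^{L-\ell}$, $X=X_i$ and $A_+=A_{\ell,i}$. Put $\tilde A=A+\rho I$ and

$$\tilde\Omega(A)=\sum_{k+2i\le D}\Delta^i\tilde A^{\circ k}\Delta^i,$$

and use the same notation for $A_+$. The difference $\tilde\Omega(A)-\Omega_D(A)$ is diagonal, with entries between $0$ and $C\rho(1+A_{xx})^{D-1}$. Lemma 1 therefore gives

$$c\,(\Psi(A)+\rho I)\preceq\tilde\Omega(A)\preceq C\Big(\Psi(A)+\rho\,(1+\max_xA_{xx})^{D-1}I\Big),\tag{5}$$

and likewise for $A_+$. By (G3), $\tilde\Omega(A)\preceq C\Sigma_{t-1}$.

*Step 1 (feature coordinates).* Write $\tilde A_{xy}=\langle v_x,v_y\rangle$, where the $v_x$ span a Euclidean space $\mathsf H$. Since $A\preceq\tilde A$ and $Q\preceq C_0\tilde A$, there are operators $0\preceq\hat A\preceq I$ and $0\preceq\hat Q\preceq C_0I$ on $\mathsf H$ with

$$A_{xy}=\langle v_x,\hat Av_y\rangle,\qquad Q_{xy}=\langle v_x,\hat Qv_y\rangle.$$

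Almost surely $X$ lies in the range of $Q$. So $X_x=\langle v_x,\hat X\rangle$ for a linear image $\hat X$ of $X$ with $\mathbb E\hat X\hat X^\top=\hat Q$. The increment $E=A_+-A$ is

$$E_{xy}=\langle v_x,Mv_y\rangle,\qquad M=(\hat X\hat X^\top-\hat Q)/m.$$

Let $V_k$ be the matrix with rows $v_x^{\otimes k}$, so that $V_kV_k^\top=\tilde A^{\circ k}$. This is the tensor description of a product kernel due to Aronszajn (1950).

*Step 2 (the reweighting).* For $0\le k<D$, let $P_k$ be the orthogonal projection of $\mathsf H^{\otimes(k+1)}$ onto the span of the $v_x^{\otimes(k+1)}$. With an orthonormal basis $(e_\alpha)$ of $\mathsf H^{\otimes k}$, define

$$F_kz=\sum_\alpha P_k\big(z\otimes\hat A^{\otimes k}e_\alpha\big)\otimes e_\alpha,\qquad z\in\mathsf H.$$

Since $P_k$ fixes $v_x^{\otimes(k+1)}$,

$$\big\langle F_kz,\;v_x^{\otimes(k+1)}\otimes v_y^{\otimes k}\big\rangle=A_{xy}^k\langle z,v_x\rangle.\tag{6}$$

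Put $R_k=F_k^\top F_k$ and $B=(A+Q)^{\circ(k+1)}$. Using $\hat A^2\preceq\hat A$ and $P_k=V_{k+1}^\top(\tilde A^{\circ(k+1)})^\dagger V_{k+1}$, we get

$$\operatorname{tr}(R_k\hat Q)=\operatorname{tr}\big(P_k(\hat Q\otimes(\hat A^2)^{\otimes k})\big)\le\operatorname{tr}\big(P_k(\hat A+\hat Q)^{\otimes(k+1)}\big)=\operatorname{tr}\big((\tilde A^{\circ(k+1)})^\dagger B\big).$$

By (G1) and (A3), $B+\rho I\preceq C\tilde A^{\circ(k+1)}$ and $B\preceq C(A+Q)^{\circ D}$. So (A4) bounds the last trace by $C\widehat N_t$. Define

$$\Lambda=\Big(\sum_{k=0}^{D-1}R_k\Big)^{1/4},\qquad Y=\Lambda\hat X,\qquad S=\Lambda M\Lambda.$$

Since $R_0=I$, we have $\Lambda\succeq I$. We have shown $\operatorname{tr}(\Lambda^4\hat Q)\le C\widehat N_t$, and hence

$$\mathbb E\|Y\|^2=\operatorname{tr}(\Lambda^2\hat Q)\le C\widehat N_t,\qquad\|\mathbb E\,YY^\top\|^2=\operatorname{tr}(\Lambda^2\hat Q\Lambda^2\hat Q)\le C_0\operatorname{tr}(\Lambda^4\hat Q)\le C\widehat N_t.$$

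*Step 3 (absorbing powers of $A_{xy}$).* Let $0\le k<D$, and let $p,q\ge0$ with $p+q\ge2$. We claim there is a linear map $T\mapsto T^\sharp$ on $\mathsf H^{\otimes(p+q)}$ with

$$A_{xy}^k\big\langle T,v_x^{\otimes p}\otimes v_y^{\otimes q}\big\rangle=\big\langle T^\sharp,v_x^{\otimes(k+p)}\otimes v_y^{\otimes(k+q)}\big\rangle,\qquad\|T^\sharp\|\le2\,\|\Lambda^{\otimes(p+q)}T\|.\tag{7}$$

By (6) and the symmetry of $A$, applying $F_k$ to any one tensor factor of $T$ and reordering the factors gives the identity in (7). Since $R_k\preceq\Lambda^4$, the norm of the result is at most the norm of $T$ with $\Lambda^2$ applied to that factor.

We choose the cheaper of two factors, coordinate by coordinate. Work in an orthonormal eigenbasis of $\Lambda$, with eigenvalues $\omega_j\ge1$. Write $T=T_1+T_2$, where $T_1$ keeps the coordinates $(j_1,\dots,j_{p+q})$ with $\omega_{j_1}\le\omega_{j_2}$. Apply $F_k$ to the first factor of $T_1$ and to the second factor of $T_2$. The norm bound in (7) follows from

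$$\min\{\omega_{j_1},\omega_{j_2}\}^2\le\omega_{j_1}\omega_{j_2}\cdots\omega_{j_{p+q}}.$$

*Step 4 (expansion).* Since $\Psi$ has weight $D$, the entry $(\Psi(A+E)-\Psi(A))_{xy}$ is a fixed linear combination of monomials

$$A_{xx}^i\,A_{yy}^j\,A_{xy}^k\cdot E_{xy}^{h_1}E_{xx}^{h_2}E_{yy}^{h_3},\qquad1\le h:=h_1+h_2+h_3\le D.$$

With $p=h_1+2h_2$ and $q=h_1+2h_3$, they satisfy $k+p+2i\le D$ and $k+q+2j\le D$. In particular $k<D$.

The product of the $E$ factors equals $\langle T,v_x^{\otimes p}\otimes v_y^{\otimes q}\rangle$, where $T$ is $M^{\otimes h}$ with its indices permuted. By (7), the monomial is the $(x,y)$ entry of

$$\Delta^iV_{k+p}\,T^\sharp\,V_{k+q}^\top\Delta^j,$$

and $T^\sharp$ is the image of $S^{\otimes h}$ under a linear map of norm at most $2$. Moreover,

$$\Delta^iV_{k+p}V_{k+p}^\top\Delta^i\preceq\tilde\Omega(A)\preceq C\Sigma_{t-1}.$$

So the range of $\Delta^iV_{k+p}$ lies in that of $\Sigma_{t-1}$, and $\|\Sigma_{t-1}^{-1/2}\Delta^iV_{k+p}\|_{\rm op}\le C$. The same holds for $\Delta^jV_{k+q}$. Summing over the monomials gives the representation of $\delta$, and shows that the range of $\Sigma_t$ lies in that of $\Sigma_{t-1}$.

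*Step 5 (the inverse).* By (G1) and $m\ge2C_0$, we have $\tilde A_+\succeq\tilde A-Q/m\succeq\tilde A/2$. The vector $e=(E_{xx})_x$ has entries $\langle M,v_x\otimes v_x\rangle$, so $ee^\top\preceq\|M\|^2\tilde A^{\circ2}$. Expanding $\Delta^i=(\Delta_+-\operatorname{diag}e)^i$ and using (A3),

$$\Delta^i\tilde A^{\circ k}\Delta^i\preceq C\sum_{j=0}^i\|M\|^{2j}\,\Delta_+^{i-j}\tilde A_+^{\circ(k+2j)}\Delta_+^{i-j}.$$

Hence $\tilde\Omega(A)\preceq C(1+\|M\|)^D\,\tilde\Omega(A_+)$. When (G3) is imposed, $\max_x(A_+)_{xx}\le C(1+\|M\|)$. Otherwise the diagonal plays no role in (5). Applying (5) to $A$ and $A_+$ gives

$$\Sigma_{t-1}\preceq C(1+\|M\|)^{2D}\,\Sigma_t.$$

Since $\|M\|\le\|S\|$, this proves the bound on the inverse and the equality of ranges. $\square$

### Proof of Lemma 3

*Condition (G2).* Define

$$N^*=N_\rho+\sum_{\ell=1}^L\operatorname{tr}\big(\Theta\,\Omega_{r^{L-\ell}}(\bar A_\ell)\big).$$

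This is a nonnegative polynomial of bounded degree in the network parameters. Its mean is at most $CN_\rho$ by Lemma 1, so $\|N^*\|_2\le CN_\rho$ by (A1). Lemma 1 also shows that the range of $\Omega_{r^{L-\ell}}(\bar A_\ell)$ lies in that of $K$ almost surely.

In layer $\ell$ we have $A_{\ell,i}\preceq\bar A_\ell$ and $Q\preceq\bar A_\ell$. By (A3) and (A4), simultaneously for all steps,

$$\widehat N_t\le CN^*,\qquad N_\rho(Q)\le CN^*.$$

This gives the moment bound. For any fixed $c_1\in(0,1]$, all these quantities are at most $c_1m$ outside an event of probability $CN_\rho/(c_1m)$. If $\rho=0$ they are ranks bounded by $N_0$, so this event is null once $m\ge N_0/c_1$.

*Condition (G1).* We use the small-ball method of Koltchinskii and Mendelson (2015). Condition on $\widehat K_\ell$, with $N_\rho(Q)\le c_1m$. Put $k=\lceil m/2\rceil$, $\psi(z)=\min\{1,|z|\}$, and

$$W=\sup_{u^\top(Q+\rho I)u\le1}\Big(\mathbb E\,\psi(\langle u,X_1\rangle)-\frac1k\sum_{j\le k}\psi(\langle u,X_j\rangle)\Big).$$

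By (A1), there is $c_2>0$ such that $\mathbb E\psi(\langle u,X_1\rangle)\ge c_2$ whenever $u^\top Qu\ge1/2$. Symmetrisation and contraction give $\mathbb EW\le2\sqrt{N_\rho(Q)/k}$, and the bounded differences inequality gives $\mathbb P(W>\mathbb EW+z)\le e^{-2kz^2}$ (Boucheron et al., 2013, Chapters 6 and 11). For small $c_1$, we obtain $W\le c_2/2$ with probability at least $1-e^{-cm}$.

On this event, every $u$ with $u^\top(Q+\rho I)u=1$ satisfies either $\rho\|u\|^2\ge1/2$ or $k^{-1}\sum_{j\le k}\langle u,X_j\rangle^2\ge c_2^2/4$. Hence $Q\preceq C(A_{\ell,i}+\rho I)$ for all $i\ge k$. For $i<k$ we have $A_{\ell,i}\succeq Q/2$ directly.

*Condition (G3).* Here $\rho>0$, $r\ge2$ and $\ell<L$. The inputs are bounded, so $K_{xx}+\rho\le C$, and $\max_x|h_x|\le C\|\Theta^{1/2}h\|$ for every vector $h$. The diagonal of $A_{\ell,i}-A_{\ell,0}$ is the martingale

$$\frac1m\sum_{j\le i}\big(X_j^{\circ2}-\mathbb E[X_j^{\circ2}\mid\widehat K_\ell]\big).$$

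Lemma 1 gives $\mathbb E\|\Theta^{1/2}X_j^{\circ2}\|^2\le CN_\rho$. By Doob's inequality, with probability at least $1-CN_\rho/m$ no entry of this martingale ever exceeds $1$ in absolute value. The diagonal of $\kappa$ is bounded, and $(A_{\ell,0})_{xx}$ is a fixed polynomial in $(\widehat K_\ell)_{xx}$. Induction on $\ell$ gives (G3).

Adding the failure probabilities, and using $e^{-cm}\le CN_\rho/m$, completes the proof. $\square$

### Proof of Theorem 2

*Step 1 (projection).* Put $J=J_\rho-1$. Choose a $J$-dimensional subspace of $\mathbf 1^\perp$ inside the span of the eigenvectors of $K$ with eigenvalue greater than $\rho$. Let the rows of $\Pi$ be a basis of it, orthonormal for the form $K+\rho I$. Then $\Pi(G[\mathcal X]+\eta)\sim\mathcal N(0,I_J)$. By (1), $\Pi(f[\mathcal X]+\eta)\sim\mathbb E\,\mathcal N(0,S)$ with

$$S=\rho\,\Pi\Pi^\top+U,\qquad U=\frac1m\sum_{i=1}^mZ_iZ_i^\top,\qquad\rho\,\Pi\Pi^\top\preceq\tfrac12I.$$

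The vectors $Z_i=\Pi X_i$ are i.i.d. given $\widehat K_L$. By Proposition 2 it suffices to show, conditionally on $\widehat K_L$, that

$$\mathbb E\min\{1,\|S-I\|^2/J\}\ge c\min\{1,J/m\}.\tag{8}$$

*Step 2 (the covariance must fluctuate).* Take an independent copy $(Z_i')$. Let $\mathcal E$ be the event that both $\|S-I\|$ and $\|S'-I\|$ are at most $\sqrt J/4$. If $\mathbb P(\mathcal E)<1/2$, then (8) is immediate, so assume otherwise.

On $\mathcal E$ we have $\operatorname{tr}U\ge J/4$ and $\|U\|\le\frac54\sqrt J$, and the same for $U'$. In particular $\sum_i\|Z_i\|^4\ge m(\operatorname{tr}U)^2\ge mJ^2/16$. Since $\mathcal E$ is invariant under permutations of the second sample,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_i\langle Z_i,Z_i'\rangle^2\Big]=m\,\mathbb E\big[\mathbf 1_{\mathcal E}\langle U,U'\rangle\big]\le2mJ.$$

Put $\Xi_i=Z_iZ_i^\top-Z_i'Z_i'^\top$. By Markov's inequality, with probability at least $1/4$,

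$$\sum_i\|\Xi_i\|^2\ge mJ^2/8-16mJ\ge mJ^2/16,$$

where we used $J\ge256$.

The $\Xi_i$ are independent and symmetric, so $S-S'$ has the law of $m^{-1}\sum_i\epsilon_i\Xi_i$ with independent random signs $\epsilon_i$. Given the $\Xi_i$, the fourth moment of the norm of this sum is at most three times the square of its second moment. The Paley–Zygmund inequality gives

$$\mathbb P\big(\|S-S'\|^2\ge J^2/(32m)\big)\ge1/48,$$

and (8) follows from the triangle inequality.

*Step 3 (distance close to one).* Let $\rho=0$, and assume $m\le J$, since otherwise the claim is trivial. Let $a$ be the vector of output weights. Since $\Pi\mathbf 1=0$, the vector $\Pi f[\mathcal X]$ is $\|a\|$ times a vector independent of $\|a\|$. The density of $\log\|a\|^2$ is at most $C\sqrt m$.

For $t\le1/2$, the set $\{y:|\,\|y\|^2/J-1|\le t\}$ therefore has probability at most $Ct\sqrt m$ under the network. Under $\mathcal N(0,I_J)$ it has probability at least $1-2/(Jt^2)$. Take $t=(Jm)^{-1/4}$. $\square$

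### Proof of the lower bound in Theorem 1

By Theorem 2, it remains to prove a lower bound $c/m$. Fix $x\in\mathcal X$. The top Hermite coefficients give $\mathbb E\phi(\sqrt q\,\xi)^2\ge cq^r$ and $\operatorname{Var}(\phi(\sqrt q\,\xi)^2)\ge cq^{2r}$. Conditioning on $\widehat K_L$, and then applying Jensen's inequality layer by layer, we get

$$\operatorname{Var}\big((\widehat K_{L+1})_{xx}\big)\ge\frac cm\,\mathbb E(\widehat K_L)_{xx}^{2r}\ge\frac cm\,\kappa_{xx}^{2r^L}\ge\frac cm\,K_{xx}^2.\tag{9}$$

So $S=((\widehat K_{L+1})_{xx}+\rho)/(K_{xx}+\rho)$ satisfies $\mathbb E(S-1)^2\ge c/m$. It is a Gaussian polynomial of bounded degree, so (A1) gives $\mathbb E\min\{1,(S-1)^2\}\ge c/m$. Apply Proposition 2 in dimension one. $\square$

### Proof of Corollary 1

Put $D=r^L$. The network is a polynomial of degree at most $D$. By Lemma 1, $K$ has degree at most $D$ in each argument, so $G$ is such a polynomial too. Lemma 1 also gives $K\succeq c\kappa^{\circ D}$, and $\kappa_{xy}^D=\sum_{|\alpha|\le D}c_\alpha x^\alpha y^\alpha$ with every $c_\alpha>0$. On any finite set, the range of $K$ is therefore exactly the space of restrictions of these polynomials.

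Choose $N$ points of $\mathcal X$ at which evaluation is an isomorphism from the space of restrictions to $\mathcal X$ onto $\mathbb R^N$. This preserves total variation. Now apply Theorems 1 and 2 with $\rho=0$. $\square$

### Proof of Corollary 2

Work on the $N$ points just chosen, where $K$ is invertible, and put $\|h\|_K=\|K^{-1/2}h\|$. This is the reproducing kernel norm, so $\|h\|_{\mathcal C^0(\mathcal X)}\le s\|h\|_K$. By Lemma 1 and (A1),

$$\|\operatorname{tr}(K^{-1}\Sigma_t)\|_2\le CN\quad\text{for all }t.\tag{10}$$

We bound $\mathcal W_2$ in the norm $\|\cdot\|_K$. If $m\le CN$, an independent coupling gives $\mathcal W_2\le C\sqrt N\le CN^{3/2}/m$.

Otherwise, note that $\|h\|_K^2\le\operatorname{tr}(K^{-1}\Sigma_{t-1})\,\|\Sigma_{t-1}^{-1/2}h\|^2$ on the range of $\Sigma_{t-1}$. Combining (2), Talagrand's inequality, $\widehat N_t\le N$ and convexity gives

$$\mathcal W_2(\mu_t,\mu_{t-1})^2\le CN^3/m^4.$$

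Couple $\mu_{Lm}$ with the network so that they agree on $\{\tau=Lm\}$. By (10) and Lemma 3, the squared cost is at most

$$C\sum_{t=0}^{Lm}\mathbb E\big[\operatorname{tr}(K^{-1}\Sigma_t)\,\mathbf 1\{\tau<Lm\}\big]\le CmNe^{-cm}.$$

The triangle inequality proves the upper bound.

For the lower bound, choose $x$ with $K_{xx}=s^2$. By (9),

$$\mathbb Ef(x)^4-3\big(\mathbb Ef(x)^2\big)^2=3\operatorname{Var}\big((\widehat K_{L+1})_{xx}\big)\ge cs^4/m,$$

while the same expression vanishes for $G(x)$. Both variables have $L^6$ norm at most $Cs$, by Lemma 1 and (A1). Under any coupling, the two expressions therefore differ by at most $Cs^3\|f(x)-G(x)\|_2$. This gives the bound $cs/m$. The statement about $\mathcal C^k$ follows because all norms on a finite-dimensional space are equivalent. $\square$

### Proof of Corollary 3

For two joint laws $P,\tilde P$ of a pair $(Y,Z)$,

$$\int d_{\rm TV}(P_{Z|y},\tilde P_{Z|y})\,dP_Y(y)=d_{\rm TV}(P,\,P_Y\otimes\tilde P_{Z|Y})\le2\,d_{\rm TV}(P,\tilde P).$$

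In part 1, let $Y$ be the data and $Z$ the function on $\mathcal X$. The law of $Y$ given $Z$ is the same under both priors, so $d_{\rm TV}(P,\tilde P)$ equals the distance in Corollary 1. In part 2, let $Y$ and $Z$ be the training and test labels, and apply Theorem 1. $\square$

## Appendix D. Beyond Polynomial Activations

### Proof of Proposition 3

Put $k=n-1$ and $\mathcal X=\{0,\epsilon,\dots,k\epsilon\}$. As $\epsilon\to0$, the $k$-th difference quotient of $f$ on $\mathcal X$ converges in $L^2$ to

$$f^{(k)}(0)=\sum_{i=1}^ma_i\,w_i^k\,\phi^{(k)}(b_i),$$

where $w_i,b_i$ are the hidden parameters and $a_i$ are the output weights. Its variance $v^2=\sigma_w^2\,\mathbb Ew_1^{2k}\;\mathbb E\phi^{(k)}(b_1)^2$ is positive because $\phi$ is not a polynomial. For $L=1$ the processes $f$ and $G$ have the same covariance, so the difference quotient of $G$ converges in law to $\mathcal N(0,v^2)$.

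Stirling's formula gives $(\mathbb E|w_1|^k)^2\le C2^{-k}\,\mathbb Ew_1^{2k}$, and hence $\mathbb E|f^{(k)}(0)|\le Cv\sqrt{m2^{-k}}$. For small $\epsilon$, the event that the difference quotient lies in $[-tv,tv]$ thus has probability at least $1-C\sqrt{m2^{-k}}/t$ under $f$, and at most $t$ under $G$. Take $t=(m2^{-k})^{1/4}$. $\square$
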